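# THE ENTROPY OF THE WEIGHT AND THE PRICE OF ADAPTATION IN WEIGHTED $L_p$ DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

*Abstract:* For ordinary smooth errors of order $\beta$, Fan (1991a) estimated the $l$th derivative of a density of smoothness $k$ at the rate $n^{-\nu}$, $\nu=(k-l)/(2k+2\beta+1)$, under an $L_p$ norm with any integrable weight $w$. His bandwidth uses $k$ but not $w$. We determine how much of this survives when $k$ is unknown. For $k$ and $p$ in fixed compact ranges, one estimator that uses none of $k$, $p$, $w$ attains the rate $(H/n)^{\nu}$ for all weights at once, where $H\in[1,1+\log n]$ is a truncated entropy of $w$. For weights on $[0,1]$ and noninteger $k$, and under a standard condition on the derivative of the error characteristic function, we prove a matching lower bound: every estimator that adapts under uniform weights on intervals pays the factor $H$ at some rearrangement of $w$. Thus $L(\log L)^{p/2}$ is the largest rearrangement-invariant family of weights on $[0,1]$ for which such an estimator can keep Fan's rate. We also find the exact price when a weight on $[0,1]$ is known. It can be bounded while $H\asymp\log n$, yet it is unbounded for some fixed integrable weights.

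*Key words and phrases:* Adaptive estimation, deconvolution, entropy, lower bounds, weighted $L_p$-norm, Zygmund class.

## 1. Introduction

Suppose that we observe $n$ independent copies $Y_1,\dots,Y_n$ of
$$Y=X+\varepsilon, \tag{1.1}$$
where $X$ has an unknown density $f$, and $\varepsilon$ is independent of $X$ with known distribution $F_\varepsilon$ and characteristic function $\phi_\varepsilon$. The target is $Tf=\sum_{a=0}^l c_af^{(a)}$, with $c_l=1$.

Fan (1991a) measured both the loss and the smoothness in the norm $\|u\|_{wp}=(\int|u|^pw)^{1/p}$, $1\le p<\infty$. Here $w$ is any integrable weight, which we normalize to be a probability density. For $k=m+\alpha$, with $m$ an integer and $0\le\alpha<1$, his class of densities is
$$\mathcal F(k,w)=\{f:\ f\le B,\ \ \|f^{(m)}(\cdot+\delta)-f^{(m)}\|_{wp}\le B|\delta|^\alpha\text{ for all }\delta\}, \tag{1.2}$$
where $f^{(m)}$ is a weak derivative. Write
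$$R_n(\hat T;k,w)=\sup_{f\in\mathcal F(k,w)}E_f\|\hat T-Tf\|_{wp},\qquad \nu(k)=\frac{k-l}{2k+2\beta+1}.$$
For errors of order $\beta$, he showed that a kernel estimate has $R_n=O(n^{-\nu(k)})$. The estimate does not involve $w$ or $p$, so a user can decide afterwards where accuracy matters. It does involve $k$, and we ask at what cost this can be avoided.

Adaptive deconvolution under unweighted losses was studied by Pensky and Vidakovic (1999), Fan and Koo (2002), Rebelles (2016) and Lepski and Willer (2019). Under integrated squared error, adaptation is typically free. At a single point it replaces $n$ by $n/\log n$ (Lepski (1990), Brown and Low (1996)). Block thresholding attains both rates together (Cai (1999)), and Schmidt-Hieber (2013) treated all unweighted $L_p$ losses with one estimator. The closest work is that of Cai and Low (2005). In white noise, they averaged squared error over a shrinking interval, showed how the cost of adaptation depends on its length, and gave procedures attaining that cost.

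These results concern a point, an interval or the whole line. A general weight may be unbounded, or may live on a set scattered at every scale, and (1.2) controls $f$ only as seen through that weight. We show that the relevant quantity is
$$H_{n,p}(w)=\Big(\int\big\{1+\log^+\min(w/\bar w,\,n)\big\}^{p/2}\,w\,dx\Big)^{2/p}, \tag{1.3}$$
where $\bar w(x)$ is the $w$-mass of $[\lfloor x\rfloor,\lfloor x\rfloor+1)$. For a weight on $[0,1]$ we have $\bar w=1$, and $H_{n,2}(w)=1+\int w\log^+\min(w,n)$ is a truncated Shannon entropy.

We now construct the estimator. Fix $l<k_0<k_1$ and $p_1\ge1$. Let $\Phi,\Psi$ be a compactly supported Daubechies scaling function and wavelet of class $C^N$, $N\ge\max(k_1,\beta)+2$ (Daubechies (1992)). Put $\Psi_{ji}(x)=\Psi(2^jx-i)$ and $\theta_{ji}=2^j\int f\Psi_{ji}$. Define $\Phi_{ji}$ and $\gamma_{ji}$ likewise from $\Phi$, and let $P_jf=\sum_i\gamma_{ji}\Phi_{ji}$.

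For compactly supported $u\in C^N$, let
$$u^\sharp(y)=\frac1{2\pi}\int e^{ity}\frac{\hat u(t)}{\phi_\varepsilon(t)}\,dt,\qquad \hat u(t)=\int e^{-itx}u(x)\,dx,$$
so that $Eu^\sharp(Y)=Eu(X)$. This gives the usual unbiased estimates $\hat\theta_{ji}=2^jn^{-1}\sum_a\Psi_{ji}^\sharp(Y_a)$ and, likewise, $\hat\gamma_{ji}$. Their noise level is $\tau_j=n^{-1/2}2^{j(\beta+1/2)}$.

Let $j_1$ be the least integer with $2^{j_1}\ge n^{1/(2k_0+2\beta+1)}$. Let $j_0=\lfloor\eta\log_2n\rfloor$ and $b=2^{j_0}$, where
$$0<\eta<\min\Big\{\frac1{2k_1+2\beta+1},\ 1-\frac1{2k_0+2\beta+1}\Big\}.$$
For a set of integers $A=\{s_0<\dots<s_r\}$, define
$$\operatorname{pen}(A)=\sum_{a=1}^r\log\{4(s_a-s_{a-1})\}.$$
At each level $j_0\le j<j_1$, cut the indices into blocks of $b$ consecutive integers. In a block, relabelled $\{1,\dots,b\}$, put $y_i=\hat\theta_{ji}/\tau_j$ and select a subset $S$ that maximizes
$$\sum_{i\in S}y_i^2-\lambda\operatorname{pen}(S\cup\{-b,2b\}), \tag{1.4}$$
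with ties broken by a fixed rule. The constant $\lambda$ is specified in Section 3. With $S_j$ the union of the selected subsets, set
$$\hat T_n=T\Big(\sum_i\hat\gamma_{j_0i}\Phi_{j_0i}+\sum_{j=j_0}^{j_1-1}\sum_{i\in S_j}\hat\theta_{ji}\Psi_{ji}\Big). \tag{1.5}$$

Roughly, a coefficient at distance $g$ from the nearest retained one faces the threshold $(\lambda\log 4g)^{1/2}$. Code-length penalties are standard (Birgé and Massart (2001), Huang, Zhang and Metaxas (2011)), and this one resembles the integer code of Elias (1975). Thresholds tied to overall sparsity appear in Abramovich et al. (2006). What we need here is control of the error at each location, which we obtain in Lemma 3.

## 2. Main Results

We use two conditions, with $\beta\ge0$ and $d_0,d_1>0$.

E1) $|\phi_\varepsilon(t)|\ge d_0(1+|t|)^{-\beta}$ for all $t$.

E2) $\phi_\varepsilon$ is continuously differentiable, and $|\phi_\varepsilon(t)|+|\phi_\varepsilon'(t)|\le d_1(1+|t|)^{-\beta}$ for all $t$.

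Upper bounds use only E1), and lower bounds only E2). Gamma and double exponential errors satisfy both. Throughout, $k\in[k_0,k_1]$ and $p\in[1,p_1]$. No constant depends on $w$, so the weight may vary with $n$.

Let $i_j(x)=\lfloor2^jx\rfloor$. The class (1.2) enters the upper bounds through the following lemma.

**Lemma 1.** *For $f\in\mathcal F(k,w)$, $j\ge0$ and every integer $s$,*
$$\|\theta_{j,i_j(\cdot)+s}\|_{wp}\le C2^{-jk}(1+|s|)^k,\qquad \|TP_jf-Tf\|_{wp}\le C2^{-j(k-l)}.$$

**Theorem 1.** *Assume* E1). *There are constants $\lambda,C,n_0$ such that the estimator* (1.5) *satisfies*
$$R_n(\hat T_n;k,w)\le C\{H_{n,p}(w)/n\}^{\nu(k)}$$
*for all $n\ge n_0$, all $k\in[k_0,k_1]$, all $p\in[1,p_1]$ and all weights $w$ on $\mathbb R$.*

For the converse, fix $p$ and let $w_J$ be the uniform density on $J$. Call a sequence of estimators *interval-adaptive* if there is an $A$ such that
$$R_n(\hat T_n;k,w_J)\le A|J|^{-A}n^{-\nu(k)} \tag{2.1}$$
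for all $n\ge A$, all $k\in[k_0,k_1]$ and all intervals $J\subset[0,1]$. The estimator (1.5) has this property, since $H_{n,p}(w_J)\le1/|J|$. A *rearrangement* of a function on $[0,1]$ is a function on $[0,1]$ with the same distribution under Lebesgue measure.

**Theorem 2.** *Assume* E2). *Let $\hat T_n$ be any interval-adaptive sequence, and let $k\in[k_0,k_1)$ be a noninteger.*

(a) *There are $c>0$ and $n_0$ such that, for $n\ge n_0$, every weight $w$ on $[0,1]$ has a rearrangement $\tilde w$, which may depend on $n$, with*
$$R_n(\hat T_n;k,\tilde w)\ge c\{H_{n,p}(w)/n\}^{\nu(k)}.$$

(b) *If $w$ is a weight on $[0,1]$ with $\int w(\log^+w)^{p/2}=\infty$, then a single rearrangement $\tilde w$ satisfies $\limsup_n n^{\nu(k)}R_n(\hat T_n;k,\tilde w)=\infty$.*

Theorems 1 and 2(b) immediately give a characterization.

**Corollary 1.** *Assume* E1) *and* E2). *Let $\mathcal W$ be a family of weights on $[0,1]$ that is closed under rearrangement. An interval-adaptive sequence with $R_n=O(n^{-\nu(k)})$ for every $w\in\mathcal W$ and $k\in[k_0,k_1]$ exists if and only if $\int w(\log^+w)^{p/2}<\infty$ for every $w\in\mathcal W$.*

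Next we allow the estimator to use $p$ and a weight $w$ on $[0,1]$. Let $w_{ji}$ be the $w$-mass of $[i2^{-j},(i+1)2^{-j})$, and put
$$\sigma_j=\max_iw_{ji}^{1/p}\quad(p\ge2),\qquad \sigma_j=\Big(\sum_iw_{ji}^{2/(2-p)}\Big)^{(2-p)/(2p)}\quad(p<2).$$
Let $j_*$ be the least $j\ge0$ with $n2^{-j(2k+2\beta+1)}\le1+\sigma_j^2\log n$, and let $\Lambda_n(k,w)=1+\sigma_{j_*}^2\log n$.

**Theorem 3.** *Let $w$ be a weight on $[0,1]$, and let $n$ be large.*

(a) *Under* E1), *an estimator that uses $w$ and $p$ but not $k$ has $R_n\le C\{\Lambda_n(k,w)/n\}^{\nu(k)}$ for all $k\in[k_0,k_1]$.*

(b) *Under* E2), *fix $k,k'\in[k_0,k_1]$ and $\nu'>\nu(k)$. Any estimator with $R_n(\hat T;k',w)\le n^{-\nu'}$ has $R_n(\hat T;k,w)\ge c\{\Lambda_n(k,w)/n\}^{\nu(k)}$.*

*Under both conditions, for a fixed known $w$, the rates $n^{-\nu(k)}$, $k\in[k_0,k_1]$, can all be attained by one sequence of estimators if and only if $\sigma_j^2=O(1/j)$.*

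**Remark 1.** Theorem 2 applies to each weight separately, and not only to the worst weight in an entropy ball. Suppose that some estimator satisfies Theorem 1 on $[0,1]$ with $H_{n,p}$ replaced by a rearrangement-invariant functional $\Pi_n$, where $\Pi_n(w)$ is at most a fixed polynomial in $\|w\|_\infty$. Then (2.1) holds, so $\Pi_n(w)\ge cH_{n,p}(w)$ for every $w$. The entropy is therefore the smallest such functional, up to a constant.

**Remark 2.** The table gives the order of the factor that divides $n$. Here $w_\gamma(x)\propto x^{-1}\{\log(e^{1+\gamma}/x)\}^{-1-\gamma}$ on $(0,1]$, with $\gamma>0$.

| weight on $[0,1]$ | $\Lambda_n$ (weight known) | $H_{n,p}$ (known up to rearrangement) |
|---|---|---|
| fixed $w\in L_q$, $q>1$ | $1$ | $1$ |
| uniform on a set of measure $n^{-a}$, $0<a<\frac1{2k+2\beta+1}$ | $1$ | $\log n$ |
| uniform on an interval of length $1/n$ | $\log n$ | $\log n$ |
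| $w_\gamma$, $\gamma<p/2$ | $(\log n)^{1-2\gamma/p}$ | $(\log n)^{1-2\gamma/p}$ |
| $w_\gamma$, $\gamma=p/2$ | $1$ | $(\log\log n)^{2/p}$ |
| $w_\gamma$, $\gamma>p/2$ | $1$ | $1$ |

The entries follow from $j_*\asymp\log n$, from
$$\max_iw_{ji}^{2/p}\le\sigma_j^2\le\max_iw_{ji}^{\min(1,2/p)},$$
and from $\sigma_j^p\asymp j^{-\gamma}$ for $w_\gamma$. By the fourth row, Theorem 2 of Fan (1991a) has no adaptive version for general integrable weights, even if the weight is known.

**Remark 3.** We do not claim that (1.3) is sharp for weights of unbounded support, or at integer $k$. The proof of Theorem 2 uses $\alpha>0$, and it uses the uniformity of (2.1) in $k$.

**Remark 4.** Both conditions hold with $\beta=0$ when $\varepsilon\equiv0$, so all the results cover density estimation from direct observations.

## 3. Proofs

We write $|v|$ for the Euclidean norm, and we take $n$ large throughout.

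**Proof of Lemma 1.** Let $r_x(v)=f(x+v)-\sum_{a\le m}f^{(a)}(x)v^a/a!$. For $m\ge1$,
$$r_x(v)=\frac{v^m}{(m-1)!}\int_0^1(1-t)^{m-1}\{f^{(m)}(x+tv)-f^{(m)}(x)\}\,dt.$$
Hence $\|r_\cdot(v)\|_{wp}\le B|v|^k$, which also holds for $m=0$. Since $\Psi$ annihilates polynomials of degree $m$,
$$|\theta_{j,i_j(x)+s}|\le C2^j\int_{|v-s2^{-j}|\le C2^{-j}}|r_x(v)|\,dv .$$
Since $P_j$ reproduces these polynomials, for $a\le l\le m$,
$$|(P_jf)^{(a)}(x)-f^{(a)}(x)|\le C2^{j(a+1)}\int_{|v|\le C2^{-j}}|r_x(v)|\,dv .$$
Minkowski's inequality gives both claims. ∎

Two more lemmas are needed for Theorem 1. Put $\vartheta_{ji}=\theta_{ji}/\tau_j$ and $\xi_{ji}=(\hat\theta_{ji}-\theta_{ji})/\tau_j$.

**Lemma 2.** *Assume* E1), *$f\le B$ and $1\le2^j\le n$. For finitely supported $v$, $\sum_iv_i\xi_{ji}$ is a sum of $n$ i.i.d. centered terms. Its variance is at most $C|v|^2$, and each term is bounded by $C|v|(2^j/n)^{1/2}$. Consequently $E|\xi_{ji}|^q\le C_q$ for every $q$, and for every nonempty finite set $U$,*
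$$P\Big(\sum_{i\in U}\xi_{ji}^2\ge C_1t\Big)\le e^{-t},\qquad \#U\le t\le n2^{-j}. \tag{3.1}$$
*The same holds for $(\hat\gamma_{ji}-\gamma_{ji})/\tau_j$.*

**Proof.** The supports of the translates of $\Psi$ have bounded overlap, so $\sum v_i\Psi(\cdot-i)$ has Sobolev norm of order $N$ at most $C|v|$. For $u=\sum v_i\Psi_{ji}$, condition E1) and a change of scale give
$$\|u^\sharp\|_2\le C2^{j(\beta-1/2)}|v|,\qquad \|u^\sharp\|_\infty\le C2^{j\beta}|v|.$$
The terms of the sum are the centered versions of $n^{-1/2}2^{j(1/2-\beta)}u^\sharp(Y_a)$, and $Y$ has a density bounded by $B$. This proves the first assertion.

Bernstein's inequality gives the moments. Apply it at probability level $e^{-3t}$ to a $\frac12$-net of the unit sphere of $\mathbb R^U$. The net has at most $5^{\#U}\le e^{2t}$ points, and (3.1) follows. ∎

**Lemma 3.** *Fix $Q>0$, let $\lambda=8\{1+C_1(Q+2)\}$, and let $j_0\le j<j_1$. Under the assumptions of Lemma 2, the set $S$ chosen by* (1.4) *has the following properties.*

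(i) *For every sample and every $t>0$, the block contains at most $8be^{-t^2/\lambda}$ indices $i\notin S$ with $|y_i|\ge t$.*

(ii) *If $M\in\{1,\dots,b\}$ and $|\vartheta_{ji'}|\le1$ whenever $|i'-i|<M$, then $P(i\in S)\le M^{-Q}$.*

**Proof.** (i) Let $i_1<\dots<i_r$ be these indices, with $r\ge1$, and let $i_0=-b$. Insert them into $S$ from left to right. Splitting a gap into a left part $g$ and a right part $g'$ raises the penalty by
$$\log4g+\log4g'-\log4(g+g')\le\log 4g,$$
and $g\le i_a-i_{a-1}$ when $i_a$ is inserted. By concavity the total increase is at most $r\log(8b/r)$. Maximality of $S$ gives $rt^2\le\lambda r\log(8b/r)$, which is (i).

(ii) Suppose that $i\in S$. Put $U=S\cap(i-M,i+M)$, $r=\#U$ and $\Gamma(U)=\operatorname{pen}(U\cup\{i-M,i+M\})$. Consider the $r+1$ gaps of $S\cup\{-b,2b\}$ that have an endpoint in $U$. Let $g^*$ be a longest one, and let $\Sigma$ be the sum of $\log4g$ over the other $r$.

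Deleting $U$ merges these gaps into one of length at most $(r+1)g^*\le2^rg^*$. It therefore lowers the penalty by at least $\Sigma-r\log2\ge\Sigma/2$.

On each side of $i$ the gaps add up to at least $M$, and one side does not contain $g^*$. Since $g\mapsto\log4g$ is subadditive on the positive integers, $\Sigma\ge\log4M$. Each gap in $\Gamma(U)$ is at most $M$ and at most the corresponding gap above. Hence $\Gamma(U)\le\Sigma+\log4M\le2\Sigma$, and maximality gives
$$\sum_{i'\in U}y_{i'}^2\ge\lambda\Gamma(U)/4.$$
On $U$ we have $y_{i'}^2\le2\xi_{ji'}^2+2$, and also $r\le\Gamma(U)$. It follows that
$$\sum_{i'\in U}\xi_{ji'}^2\ge C_1(Q+2)\Gamma(U).$$

Now $\log M\le\Gamma(U)\le4b$, and $4(Q+2)b\le n2^{-j}$ by the choice of $\eta$. By (3.1) and a union bound over the possible sets $U$,
$$P(i\in S)\le M^{-Q}\sum_Ue^{-2\Gamma(U)}\le M^{-Q}\sum_{r\ge1}\Big\{\sum_{g\ge1}(4g)^{-2}\Big\}^{r+1}\le M^{-Q}.\qquad∎$$

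**Proof of Theorem 1.** Take $Q\ge\max\{2k_1p_1+4,\ 2p_1(k_1+1)/\eta\}$ and $\lambda$ as in Lemma 3. Write $H=H_{n,p}(w)$. For a constant $K$ determined by the supports of $\Phi$ and $\Psi$, every array $(e_i)$ satisfies
$$\Big\|T\sum_ie_i\Psi_{ji}\Big\|_{wp}\le C2^{jl}\sum_{|s|\le K}\|e_{i_j(\cdot)+s}\|_{wp}, \tag{3.2}$$
and the same holds for $\Phi$.

By Lemma 2, the stochastic error of the first sum in (1.5) contributes at most $C2^{j_0l}\tau_{j_0}\le Cn^{-\nu(k_1)}$. By Lemma 1, $\|TP_{j_1}f-Tf\|_{wp}\le Cn^{-\nu(k)}$.

It remains to treat the levels $j_0\le j<j_1$. Fix one, drop the index $j$ from $\vartheta$ and $\xi$, and let $e_i=y_i1(i\in S_j)-\vartheta_i$. For $|s|\le K$ we bound $E\|e_{i_j(\cdot)+s}\|_{wp}$ in two ways.

First, $|e_i|\le|\xi_i|+|y_i|1(i\notin S_j)$. Let $z(x)$ be the last term at $i=i_j(x)+s$. The indices arising from a unit interval $I=[a,a+1)$, $a\in\mathbb Z$, meet at most $2^{j+1}/b$ blocks. Lemma 3(i) therefore gives
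$$|\{x\in I:z(x)\ge t\}|\le16e^{-t^2/\lambda},\qquad z^2\le\lambda\log8b.$$
In particular $\int_Iz^pe^{z^2/(2\lambda)}\le C$.

Where $w\le\bar we^{z^2/(2\lambda)}$, we have $z^pw\le\bar wz^pe^{z^2/(2\lambda)}$. Elsewhere $z^2\le C\{1+\log^+\min(w/\bar w,n)\}$. Summing over $I$ gives $\|z\|_{wp}\le CH^{1/2}$ for every sample. Thus
$$E\|e_{i_j(\cdot)+s}\|_{wp}\le CH^{1/2}. \tag{3.3}$$

Second, $|e_i|\le|\vartheta_i|+|\xi_i|1(i\in S_j)$. Let $M_i\in\{0,\dots,b\}$ be the largest $M$ such that $|\vartheta_{i'}|\le1$ whenever $|i'-i|<M$. If $M_i<b$, then some index at distance $M_i$ from $i$ has $|\vartheta_{i'}|>1$. By the Cauchy–Schwarz inequality and Lemma 3(ii),
$$E|\xi_i|^p1(i\in S_j)\le C\max(M_i,1)^{-Q/2}\le Cb^{-Q/2}+C\sum_{s'\in\mathbb Z}(1+|s'|)^{-Q/2}|\vartheta_{i+s'}|^p .$$
Put $i=i_j(x)+s$, integrate against $w$, and use Lemma 1. The series converges because $Q/2\ge kp+2$. We obtain
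$$\tau_jE\|e_{i_j(\cdot)+s}\|_{wp}\le C2^{-jk}+C\tau_jb^{-Q/(2p)}\le C2^{-jk}. \tag{3.4}$$
The last step uses $\tau_j\le1$ and $b^{-Q/(2p)}\le Cn^{-k_1-1}$.

By (3.2)–(3.4), these levels contribute at most
$$C\sum_j2^{jl}\min(\tau_jH^{1/2},\,2^{-jk})\le C(H/n)^{\nu(k)},$$
since the terms decrease geometrically on both sides of the crossing point. ∎

For the lower bounds, let $f_0$ be a Cauchy density so flat that it and its derivatives up to order $k_1+1$ are bounded by $B/4$. Then $f_0$ satisfies (1.2) with $B/2$ in place of $B$, for all $k$ and $w$.

Fix an integer $q\ge\beta$. Let $G=G_0^{(q+1)}$, where $G_0\in C_c^\infty(0,1)$ is chosen so that $G^{(l)}\ge2$ on an interval $I_0$ of length $c_0>0$. Given a grid of mesh $h$ and origin $x_0$, put
$$G_i(x)=G\Big(\frac{x-x_0}h-i\Big),\qquad \tau=n^{-1/2}h^{-\beta-1/2}.$$
The *core* of the $i$th cell is $x_0+h(i+I_0)$. For small $h$ we have $TG_i\ge h^{-l}$ on the core. Only cells inside $[-1,2]$ will be used. Every $D=\sum v_iG_i$ integrates to zero and satisfies
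$$|D^{(m)}(x+\delta)-D^{(m)}(x)|\le C\max_i|v_i|\,h^{-m}\min(1,|\delta|/h). \tag{3.5}$$

The next lemma is a version of standard arguments (Fan (1991b, 1993)).

**Lemma 4.** *Assume* E2).

(i) *If $f,f'\ge f_0/2$ are densities with $f-f'=\tau\sum v_iG_i$, then every event $\mathcal A$ satisfies*
$$P_f(\mathcal A)^2\le P_{f'}(\mathcal A)\exp(C_2|v|^2).$$

(ii) *For every estimator and every weight on $[0,1]$, $R_n(\hat T;k,w)\ge cn^{-\nu(k)}$.*

**Proof.** (i) Put $D=f-f'$. The density of $Y$ under $f'$ is at least $c/(1+y^2)$. By Plancherel's identity and E2), the $\chi^2$ divergence for one observation is at most
$$C\int(1+y^2)(D*F_\varepsilon)^2\,dy\le C\int(|\hat D|^2+|\hat D'|^2)(1+|t|)^{-2\beta}\,dt.$$
Both $G(x)$ and $xG(x)$ are $q$th derivatives of functions in $C_c^\infty(0,1)$. Hence each of the functions $u=D$ and $u=xD$ can be written as $u=h^qu_0^{(q)}$, with $\|u\|_2+\|u_0\|_2\le C\tau h^{1/2}|v|$. Splitting the integral at $|t|=1/h$ gives
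$$\int|\hat u|^2(1+|t|)^{-2\beta}\,dt\le Ch^{2\beta}(\|u\|_2^2+\|u_0\|_2^2)\le C|v|^2/n .$$
The claim follows from the Cauchy–Schwarz inequality applied to the likelihood ratio of the sample.

(ii) Take $h=n^{-1/(2k+2\beta+1)}$, so that $\tau=h^k$. By averaging over $x_0$, choose a grid whose cores have $w$-mass at least $c_0$. Let $f_\omega=f_0+\kappa\tau\sum\omega_iG_i$, where the sum is over cells meeting $[0,1]$ and the $\omega_i$ are independent and uniform on $\{0,1\}$. For small $\kappa$, (3.5) gives $f_\omega\in\mathcal F(k,w)$, and $\exp(C_2\kappa^2)\le2$.

For $x$ in the $i$th core, let $\mathcal A=\{\hat T(x)-Tf_0(x)\ge\kappa h^{k-l}/2\}$. Fix the other coordinates of $\omega$. By (i), either $\mathcal A$ has probability at least $1/8$ when $\omega_i=0$, or $\mathcal A^c$ has probability at least $1/2$ when $\omega_i=1$. So the error at $x$ is at least $\kappa h^{k-l}/2$ with overall probability at least $1/16$.

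The $w$-mass $Z$ of the points with such an error satisfies $EZ^{1/p}\ge EZ\ge c_0/16$, which proves (ii). ∎

To prove Theorem 2, we place each layer of the weight on its own sparse random set of bumps. The estimator can see that bumps are present. However, (2.1) at a slightly larger $k$ forces false alarms to be rare, and then the bumps are often missed. For $r\ge1$ let
$$L_r=2^r,\qquad t_r=4^{-\lceil p\rceil r},\qquad J_r=[2t_r,3t_r),\qquad J_r^+=[t_r,4t_r).$$
The $J_r^+$ are disjoint subsets of $[0,1]$.

**Lemma 5.** *Under the assumptions of Theorem 2 there are positive constants $r_0,\zeta,c,n_0$ with the following property. Put $b_0=\exp(L_{r_0})$. Let $n\ge n_0$ and $\mathcal R\subset\{r\ge r_0:L_r\le\zeta\log n\}$. For $r\in\mathcal R$, let $v_r\ge0$ have integral $\mu_r$ and vanish outside a set of measure at most $e^{-L_r}$. Suppose that*
$$\sum_{r\in\mathcal R}\mu_r\le1,\qquad V^{p/2}:=\sum_{r\in\mathcal R}\mu_rL_r^{p/2}\ge b_0 .$$
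*Then the $v_r$ have rearrangements $\tilde v_r$, supported in $J_r$, such that*
$$R_n(\hat T_n;k,\tilde w)\ge c(V/n)^{\nu(k)}$$
*for every weight $\tilde w$ that satisfies $\tilde v_r\le\tilde w\le\tilde v_r+b_0$ on $J_r^+$ for all $r\in\mathcal R$.*

**Proof.** The constants are chosen in the following order: $\kappa$ small, $r_0$ large, $\zeta\le1$ small, $n_0$ large.

Note that $1\le V\le\log n$. Let $h$ be the power of $2$ with $h/2<(V/n)^{1/(2k+2\beta+1)}\le h$, and let $x_0=0$. Then
$$ch^k\le\tau V^{1/2}\le h^k.$$
Put $M_r=2^{L_r/2}$. For small $\zeta$ we have $M_rh\le t_r$, so $J_r$ splits into groups of $M_r$ consecutive cells. Independently in each group, choose one *active* cell uniformly at random, and call the resulting configuration $\omega$. Define
$$f_\omega=f_0+\sum_{r\in\mathcal R}D_r,\qquad D_r=\kappa\tau L_r^{1/2}\sum_{i\text{ active in }J_r}G_i .$$
The perturbation tends to zero uniformly, so $f_\omega$ is a density with $f_0/2\le f_\omega\le B$.

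*Step 1: $f_\omega\in\mathcal F(k,\tilde w)$.* Let $\Delta_r(x)=|D_r^{(m)}(x+\delta)-D_r^{(m)}(x)|$. If $x\notin J_r^+$, then $\Delta_r(x)=0$ unless $|\delta|\ge t_r$. By (3.5), for every $\alpha'\in[0,1]$,
$$\sum_{r:\,x\notin J_r^+}\Delta_r(x)\le Ch^\alpha(\log n)^{1/2}\sum_{r\in\mathcal R}t_r^{-1}\,|\delta|^{\alpha'}=o(1)|\delta|^{\alpha'}. \tag{3.6}$$
Here we used $\alpha>0$ and $t_r\ge(\log n)^{-2\lceil p\rceil}$.

For $x\in J_r^+$, (3.5) gives $\Delta_r(x)\le C\kappa(L_r/V)^{1/2}|\delta|^\alpha$. Moreover
$$\sum_r(L_r/V)^{p/2}\int_{J_r^+}\tilde w\le V^{-p/2}\sum_rL_r^{p/2}(\mu_r+3b_0t_r)\le4 .$$
Hence $f_\omega\in\mathcal F(k,\tilde w)$ for small $\kappa$, whatever the value of $r_0$. This holds for any choice of rearrangements $\tilde v_r$ supported in $J_r$.

*Step 2: $f_\omega$ is smoother under $w_{J_r}$.* Define $k_r$ by $h^{k_r}=\tau M_r^{-1/(2p)}$. Then $0<k_r-k\le C\zeta+o(1)$, so we may assume $k_r<\min(k_1,m+1)$.

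The function $\Delta_r$ vanishes outside a set of measure $2t_r/M_r$. By (3.5),
$$\|\Delta_r\|_{w_{J_r}p}\le C\kappa\tau L_r^{1/2}M_r^{-1/p}h^{-k_r}|\delta|^{k_r-m}=C\kappa L_r^{1/2}M_r^{-1/(2p)}|\delta|^{k_r-m}\le C\kappa|\delta|^{k_r-m}.$$
The other regions are covered by (3.6). Thus $f_\omega\in\mathcal F(k_r,w_{J_r})$.

For every $k'$ we have the identity
$$n^{-\nu(k')}=(\tau h^{-l})^{2\nu(k')}(h^{k'-l})^{1-2\nu(k')}.$$
Also $1-2\nu(k_r)\ge1/(2k_1+2\beta+1)$. So $n^{-\nu(k_r)}\le\tau h^{-l}e^{-2c_1L_r}$, where $c_1>0$ depends only on $p,k_1,\beta$. Now (2.1) gives, for every $\omega$,
$$E_{f_\omega}\,\frac1{t_r}\int_{J_r}|\hat T_n-Tf_\omega|\le At_r^{-A}\,\tau h^{-l}e^{-2c_1L_r}. \tag{3.7}$$

*Step 3: active cells are often missed.* Let $\rho_r=\kappa\tau h^{-l}L_r^{1/2}/2$. Let $\mathcal C_r$ be the union of all the cores in $J_r$, which has measure $c_0t_r$. For $x\in\mathcal C_r$, put
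$$\mathcal A_x=\{\hat T_n(x)-Tf_0(x)\ge\rho_r\}.$$
Let $q_0(x)$ and $q_1(x)$ be the probabilities of $\mathcal A_x$, over $\omega$ and the data, given that the cell of $x$ is inactive and active respectively.

A cell is inactive with probability at least $1/2$, and then $Tf_\omega(x)=Tf_0(x)$. By (3.7) and Markov's inequality, the average of $q_0$ over $\mathcal C_r$ is at most $4At_r^{-A}e^{-2c_1L_r}/(c_0\kappa)$.

Given that the cell of $x$ is active, move the bump to a uniformly chosen other cell of its group. This produces the conditional law of $\omega$ given that the cell is inactive. Lemma 4(i) and Jensen's inequality therefore give
$$q_1(x)^2\le q_0(x)\exp(2C_2\kappa^2L_r).$$
Require $2C_2\kappa^2\le c_1$. Then take $r_0$ so large that $4At_r^{-A}e^{-c_1L_r}/(c_0\kappa)\le1/4$ for all $r\ge r_0$. The average of $q_1$ over $\mathcal C_r$ is then at most $1/2$.

*Step 4: placing the weight.* The active cores in $J_r$ have total length $c_0t_r/M_r$, which is at least $e^{-L_r}$ if $r_0$ is large. Join them end to end into a circle. Define $\tilde v_r$ by laying the decreasing rearrangement of $v_r$ along this circle from a uniform random starting point. Given $\omega$, the mean of $\tilde v_r(x)$ is $\mu_rM_r/(c_0t_r)$ on the active cores. Put
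$$Z=\sum_r\rho_r^p\int\tilde v_r(x)1(\mathcal A_x^c)\,dx,\qquad Z^*=\sum_r\rho_r^p\mu_r .$$
Then $0\le Z\le Z^*$, and Step 3 gives $EZ\ge Z^*/2$. Consequently
$$EZ^{1/p}\ge\tfrac12(Z^*)^{1/p}=\tfrac14\kappa\tau h^{-l}V^{1/2}\ge c(V/n)^{\nu(k)}.$$
Fix $\omega$ and starting points for which the conditional expectation of $Z^{1/p}$ is at least this large.

On an active core, $Tf_\omega-Tf_0\ge2\rho_r$, so $\mathcal A_x^c$ forces an error of at least $\rho_r$. Thus $\|\hat T_n-Tf_\omega\|_{\tilde wp}\ge Z^{1/p}$ for every $\tilde w$ in the statement. Together with Step 1, this proves the lemma. ∎

**Proof of Theorem 2.** (a) Let $r_1$ be the largest $r$ with $L_r\le\zeta\log n$. Put
$$v_r=w\,1(L_r\le\log w<L_{r+1})\quad(r_0\le r<r_1),\qquad v_{r_1}=w\,1(\log w\ge L_{r_1}).$$
By Markov's inequality, $v_r$ vanishes outside a set of measure at most $e^{-L_r}$. Since $\log n\le2L_{r_1}/\zeta$, we have $H_{n,p}(w)^{p/2}\le C(1+V^{p/2})$.

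If $V^{p/2}<b_0$, then $H_{n,p}(w)\le C$ and Lemma 4(ii) applies. Otherwise take the $\tilde v_r$ from Lemma 5. The remaining part of $w$ is smaller than $b_0$. Rearrange it onto the part of $[0,1]$ where all the $\tilde v_r$ vanish. This gives a rearrangement $\tilde w$ of $w$ to which Lemma 5 applies.

(b) Put $v_r=w\,1(L_r\le\log w<L_{r+1})$ for all $r\ge r_0$. By hypothesis, $\sum\mu_rL_r^{p/2}=\infty$. Split the indices into consecutive finite sets $\mathcal R_1,\mathcal R_2,\dots$ whose sums $V_i^{p/2}$ are at least $b_0$ and tend to infinity. Choose $n_i\uparrow\infty$ so that Lemma 5 applies to $(n_i,\mathcal R_i)$.

The resulting $\tilde v_r$ lie in disjoint intervals. Combine all of them, and fill in the rest of $w$ as in (a). This gives one $\tilde w$ with $n_i^{\nu(k)}R_{n_i}(\hat T_{n_i};k,\tilde w)\ge cV_i^{\nu(k)}\to\infty$. ∎

**Proof of Theorem 3.** By Hölder's inequality, $\sigma_j$ is the best constant in
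$$\Big(\sum_iw_{ji}|v_i|^p\Big)^{1/p}\le\sigma_j|v|. \tag{3.8}$$
Merging pairs of cells shows that $\sigma_{j+1}\le\sigma_j\le2^{1/2}\sigma_{j+1}$, and $\sigma_0=1$. Hence
$$\pi_j=2^{jl}\tau_j(1+\sigma_j^2\log n)^{1/2}$$
is nondecreasing in $j$. The definition of $j_*$ gives $j_*\le j_1$, $j_*\asymp\log n$, and
$$2^{-j_*(k-l)}\le\pi_{j_*}\le C2^{-j_*(k-l)},\qquad 2^{-j_*(k-l)}\asymp\{\Lambda_n(k,w)/n\}^{\nu(k)}. \tag{3.9}$$

(a) We use the method of Lepski (1990). Let $\hat T^{[j]}=T\sum_i\hat\gamma_{ji}\Phi_{ji}$ and $N_j=\|\hat T^{[j]}-TP_jf\|_{wp}$. By (3.2), $N_j/(2^{jl}\tau_j)$ is at most a constant times a sum of $2K+1$ variables of the form
$$W=\Big(\sum_iw_{ji}\,|(\hat\gamma_{j,i+s}-\gamma_{j,i+s})/\tau_j|^p\Big)^{1/p}.$$
Lemma 2 gives $EW\le C$. By duality and (3.8), $W$ is a supremum of linear forms whose coefficient vectors have norm at most $\sigma_j$.

We use Talagrand's inequality in the form of Bousquet (2002). Let $W$ be the supremum of a countable symmetric family of sums of i.i.d. centered terms, where each sum has variance at most $\sigma^2$ and each term is bounded by $M$. Then
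$$P\{W>2EW+C(\sigma t^{1/2}+Mt)\}\le e^{-t}.$$
By Lemma 2 we may take $\sigma=C\sigma_j$ and $M=C\sigma_j(2^j/n)^{1/2}$. Let $t$ be a large multiple of $\log n$. Then $N_j\le C\pi_j$ for all $j\le j_1$, except on an event whose probability is below any prescribed power of $1/n$. That event is negligible, because $\max_j\|\hat T^{[j]}-Tf\|_{wp}$ is always bounded by a fixed power of $n$.

Outside that event, Lemma 1 and (3.9) give $\|\hat T^{[j]}-Tf\|_{wp}\le C_3\pi_j$ for $j_*\le j\le j_1$. Let $\hat\jmath$ be the least $j\ge0$ such that
$$\|\hat T^{[j']}-\hat T^{[j]}\|_{wp}\le2C_3\pi_{j'}\quad\text{for all }j\le j'\le j_1.$$
Then $\hat\jmath\le j_*$, and $\|\hat T^{[\hat\jmath]}-Tf\|_{wp}\le3C_3\pi_{j_*}$. This proves (a).

(b) Write $h=2^{-j_*}$ and $\sigma=\sigma_{j_*}$. If $\sigma^2\log n\le1$, use Lemma 4(ii). Otherwise (3.9) gives $\tau\sigma(\log n)^{1/2}\asymp h^k$.

Let $v\ge0$ be a unit vector, indexed by the cells in $[0,1]$, that attains equality in (3.8). If $x_0$ is uniform on $(-h,h)$, each point of the $i$th dyadic cell lies in the $i$th core with probability $c_0/2$. Hence for some $x_0$ the function
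$$D=\kappa\tau(\log n)^{1/2}\sum v_iG_i$$
satisfies $d:=\|TD\|_{wp}\ge c\kappa h^{k-l}$.

Any translate of a cell meets at most two dyadic cells. So (3.8) gives $\|D^{(a)}(\cdot+\delta)\|_{wp}\le C\kappa h^{k-a}$ for all $\delta$ and for $a=m,m+1$. Therefore
$$\|D^{(m)}(\cdot+\delta)-D^{(m)}\|_{wp}\le C\kappa h^\alpha\min(1,|\delta|/h)\le C\kappa|\delta|^\alpha .$$
Also $\|D\|_\infty\to0$. Thus $f=f_0+D$ belongs to $\mathcal F(k,w)$ for small $\kappa$, while $f_0\in\mathcal F(k',w)$.

Let $\mathcal A=\{\|\hat T-Tf_0\|_{wp}\ge d/2\}$. Markov's inequality and Lemma 4(i) give
$$P_f(\mathcal A)^2\le C\kappa^{-1}n^{\nu(k)-\nu'+C_2\kappa^2},$$
which tends to zero for small $\kappa$. The risk at $f$ is therefore at least $d/4$, and (b) follows from (3.9).

Finally, fix $w$. If $\sigma_j^2=O(1/j)$, then $\Lambda_n$ is bounded and (a) gives the rates $n^{-\nu(k)}$. Conversely, suppose that these rates are attained. Part (b) with $k=k_0$ and $k'=k_1$ gives $\sigma_{j_*}^2\le C/\log n$ for all large $n$. Since $j_*\le C\log n$ and $\sigma_j$ is nonincreasing, $\sigma_j^2=O(1/j)$. ∎
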